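# Proximal point sequences of infinite length on finite-dimensional Banach spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sudo proved a delta-convergence theorem for the proximal point algorithm on Banach spheres. In finite dimensions it gives convergence in norm, and we ask how far this conclusion can be strengthened. On a Euclidean sphere the iterates have finite length, so they make $O(1/\varepsilon)$ jumps of angle at least $\varepsilon$. In every dimension $m\ge3$, we construct a norm and a domain satisfying all the assumptions of Sudo's theorem for which this fails. For any step sizes with divergent sum, some Lipschitz spherically convex function generates iterates of infinite length which make at least $\varepsilon^{-s_m+o(1)}$ such jumps, where $s_m>1$ and $s_m\ge 2-Cm^{-1/3}\log m$. Conversely, on an admissible domain in any smooth and strictly convex $m$-dimensional space, the number of jumps is $O(\varepsilon^{-2m/(m+2)}\log^2(1/\varepsilon))$, with a constant depending only on $m$. In particular, the square summability of the angles between consecutive iterates can be improved in each fixed dimension, but no exponent below $2$ works in all finite dimensions.

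*Keywords:* Banach sphere, proximal point algorithm, spherically convex function, self-contracted sequence, fluctuation bound

*2010 MSC:* 47J25, 46B20, 52A41, 90C25

## 1. Introduction

Let $f$ be a proper lower semicontinuous convex function on a Hilbert space, and suppose that $f$ has a minimiser. With step sizes bounded away from zero, the proximal point algorithm converges weakly to a minimiser [16], but it need not converge strongly [11]. In finite dimensions, much more than convergence is true. Each step brings the iterate closer to all its successors, and hence the following theorem applies. It goes back to the work of Manselli and Pucci [15] on steepest descent curves.

**Theorem 1.1** (Daniilidis–David–Durand-Cartagena–Lemenant [7]). *Let $\{x_n\}$ be a bounded sequence in a finite-dimensional Euclidean space such that $|x_l-x_j|\le|x_l-x_i|$ whenever $i\le j\le l$. Then $\sum_n|x_{n+1}-x_n|<\infty$.*

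Such sequences are called self-contracted. The theorem has been extended to compact subsets of Riemannian manifolds [9] and to all finite-dimensional normed spaces [17], whatever the shape of the unit ball.

Kimura and Sudo [13, 14] developed a convex analysis on the unit sphere $S_E$ of a Banach space $E$. There the role of the distance is played by the angle $\rho(x,Jy)=\arccos\langle x,Jy\rangle$, where $J$ is the duality mapping. The convergence theorem in this setting reads as follows; the terminology is recalled in Section 2.

**Theorem 1.2** (Sudo [18, Theorem 3.3]). *Let $E$ be uniformly smooth and uniformly convex. Let $X\subset S_E$ be nonempty, admissible, closed and spherically convex, with $JX$ spherically convex and $J$ sequentially delta-continuous on $X$. Let $f$ be a proper lower semicontinuous spherically convex function on $X$ with a minimiser. If $r_n>0$ and $\sum_n r_n=\infty$, then every sequence in $X$ with $x_{n+1}=R_{r_nf}x_n$ delta-converges to a minimiser of $f$.*

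If $E$ is finite-dimensional, the conclusion is convergence in norm. There are two benchmarks for an improvement. The angles $\rho(x_{n+1},Jx_n)$ are square summable in every dimension, and on a finite-dimensional Euclidean sphere they are summable by Theorem 1.1; see Lemma 2.2. Since these angles depend on how finely the step sizes divide the motion, we also study the number $\mathcal N(\varepsilon)$ of successive jumps of angle at least $\varepsilon$. This is a standard quantitative measure of convergence; see, for instance, [3]. In the Euclidean case, $\mathcal N(\varepsilon)=O(1/\varepsilon)$.

In this paper, we show that the Euclidean behaviour does not follow from the assumptions of Theorem 1.2, and we estimate how much of it survives. Let $\sigma_m$ be the infimum of all $s\ge1$ such that $\mathcal N(\varepsilon)=O(\varepsilon^{-s})$ for every sequence in Theorem 1.2 with $\dim E=m$. We prove that
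$$\sigma_2=1<\sigma_3\le\frac65,\qquad 2-\frac{C\log m}{m^{1/3}}\le\sigma_m\le2-\frac4{m+2}\quad(m\ge 3),$$
where $C$ is an absolute constant. The length of the sequence is always finite when $m=2$, and it can be infinite whenever $m\ge3$. The norms in our examples can be taken arbitrarily close to the Euclidean norm. They are of class $C^1$ away from the origin, and we claim no higher regularity. The objective function depends on the step sizes.

The closest negative results known to us are the following. Non-rectifiable curves satisfying a relaxed form of Euclidean self-contractedness are constructed in [8]. Bolte and Pauwels [6] constructed a Legendre function on a square for which mirror descent does not converge; the iterates approach the boundary of the square. In our examples, the duality mapping is a homeomorphism of compact spheres, the iterates converge, and the length is measured by the angle that defines the algorithm.

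The construction treats a point together with a hyperplane through it as an element of a Heisenberg group. In dimension three, we use the idea of lengthening a vertical curve by repeatedly winding it into a helix, which appears in the work of Antonelli and Young [2]. In high dimensions, we use a low-rank approximation of the greater-than matrix, of the kind studied in [1].

## 2. Preliminaries

All spaces are real. We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product. The symbols $c_m$ and $C_m$ denote positive constants which depend only on $m$ and may change from line to line.

Let $E$ be a smooth and uniformly convex Banach space. For $x,y\in S_E$, we put
$$D(x,y)=1-\langle x,Jy\rangle,\qquad \bar\rho(x,y)=\max\{\rho(x,Jy),\rho(y,Jx)\}.$$
We use the following notions from [18].

- A set $X\subset S_E$ is *admissible* if $\langle x,Jy\rangle>0$ for all $x,y\in X$.
- It is *spherically convex* if it contains the point
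$$tx\oplus(1-t)y=\frac{tx+(1-t)y}{\|tx+(1-t)y\|}$$
whenever $x,y\in X$, $y\ne-x$ and $t\in[0,1]$.
- A function $f\colon X\to\,]-\infty,\infty]$ is *spherically convex* if $f(tx\oplus(1-t)y)\le tf(x)+(1-t)f(y)$ for all $x,y\in X$ and $t\in\,]0,1[$.
- A sequence $\{x_n\}$ *delta-converges* to $x$ if, for every subsequence, $x$ is the unique minimiser of $\limsup_i\rho(\cdot,Jx_{n_i})$ on $S_E$.
- The mapping $J$ is *sequentially delta-continuous* on $X$ if $\{Jx_n\}$ delta-converges to $Jx$ whenever a sequence $\{x_n\}$ in $X$ delta-converges to $x\in X$.

On an admissible set, we have
$$\tfrac14\rho(x,Jy)^2\le D(x,y)\le\tfrac12\rho(x,Jy)^2.\tag{2.1}$$

Let $X$ be nonempty, admissible, closed and spherically convex, and let $f$ be proper, lower semicontinuous and spherically convex, with a minimiser. For $x\in X$ and $r>0$, the function $rf(\cdot)-\langle\cdot,Jx\rangle$ has a unique minimiser $R_{rf}x$ on $X$; see [14]. In this situation, we call a sequence in $X$ a *proximal point sequence* if $x_{n+1}=R_{r_nf}x_n$ for some $r_n>0$. We denote by $\mathcal N(\varepsilon)$ the supremum of all $N$ for which there are indices
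$$n_1<n_1'\le n_2<n_2'\le\dots\le n_N<n_N'\tag{2.2}$$
such that $\bar\rho(x_{n_i},x_{n_i'})\ge\varepsilon$ for every $i$.

**Lemma 2.1.** *Let $E$ be finite-dimensional, smooth and strictly convex. Then $E$ is uniformly smooth and uniformly convex, delta-convergence on $S_E$ is convergence in norm, and $J$ is sequentially delta-continuous on $S_E$.*

*Proof.* The first assertion follows from compactness. If a subsequence converges in norm to $y$, then $\rho(\cdot,Jx_{n_i})$ tends to $\rho(\cdot,Jy)$, whose only minimiser is $y$. Together with the compactness of $S_E$, this gives the second assertion. It applies to $E^*$ as well, and $J$ is continuous. □

The next lemma is a version of the projection inequality of Kimura and Sudo [13]. We include its proof.

**Lemma 2.2.** *Every proximal point sequence satisfies*
$$0<\langle x_l,Jx_i\rangle\le\langle x_l,Jx_j\rangle\le1\qquad(i\le j\le l)\tag{2.3}$$
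*and $\sum_n\rho(x_{n+1},Jx_n)^2<\infty$.*

*Proof.* By the definition of the resolvent, $f(x_{n+1})\le f(x_n)$, and $x_{n+1}$ maximises $\langle\cdot,Jx_n\rangle$ on the spherically convex set $\{f\le f(x_{n+1})\}$. For $v$ in this set and $t\in[0,1]$, we therefore have
$$\langle tv+(1-t)x_{n+1},Jx_n\rangle\le\|tv+(1-t)x_{n+1}\|\,\langle x_{n+1},Jx_n\rangle.$$
Equality holds at $t=0$. Differentiating there, we obtain
$$\langle v,Jx_n\rangle\le\langle v,Jx_{n+1}\rangle\langle x_{n+1},Jx_n\rangle\le\langle v,Jx_{n+1}\rangle.$$
Taking $v=x_l$ with $l>n$ gives (2.3). Taking a minimiser for $v$ gives
$$\prod_n\cos\rho(x_{n+1},Jx_n)\ge\langle v,Jx_1\rangle>0,$$
which implies the last assertion. □

For the Euclidean norm, (2.3) is exactly the assumption of Theorem 1.1. We shall also use the following two theorems.

**Theorem 2.3** (Azagra–Mudarra [5]). *Let $\Gamma\subset\mathbb R^d$ be compact, let $\Phi\colon\Gamma\to\mathbb R$, and let $G\colon\Gamma\to\mathbb R^d$ be continuous. Suppose that*
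$$\Phi(z')-\Phi(z)\ge G(z)\cdot(z'-z)$$
*for all $z,z'\in\Gamma$, with equality only if $G(z)=G(z')$. Then $\Phi$ extends to a convex $C^1$ function on $\mathbb R^d$ whose gradient on $\Gamma$ is $G$.*

**Theorem 2.4** (Johnson–Lindenstrauss [12]). *There is an absolute constant $C$ with the following property. Given $M\ge2$ unit vectors in a Euclidean space, $\delta\in\,]0,1[$ and an integer $k\ge C\delta^{-2}\log M$, some linear map into $\mathbb R^k$ changes all their inner products, including their squared norms, by at most $\delta$.*

## 3. An upper bound for the number of jumps

In this section, we prove a bound which is uniform over all norms of a given dimension. The first lemma is the determinant argument behind barycentric spanners [4]. The second uses parallel bodies, as in Dudley [10].

**Lemma 3.1.** *Let $v_1,\dots,v_N$ lie in the unit ball of an $m$-dimensional normed space, and let $\beta\in\,]0,1]$. Then $\{1,\dots,N\}$ can be partitioned into at most $2+m\log_2(1/\beta)$ intervals, each interval $I$ having a basis of the space such that:*

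(i) *every basis vector either has norm $\beta$ or equals $v_j$ for some $j\le\min I$;*

(ii) *the coordinates of $v_i$ lie in $[-2,2]$ for all $i\in I$.*

*Proof.* Normalise the determinant so that its largest absolute value on $m$-tuples from the unit ball is $1$, attained at unit vectors $p_1,\dots,p_m$. Let $V_i$ be the largest absolute value of the determinant of $m$ vectors chosen from
$$\beta p_1,\dots,\beta p_m,v_1,\dots,v_i.$$
Then $\beta^m\le V_1\le\dots\le V_N\le1$. Group the indices according to $\lfloor\log_2V_i\rfloor$. For a group $I$, take a basis attaining $V_{\min I}$. By Cramer's rule, the coordinates of $v_i$ are bounded in absolute value by $V_i/V_{\min I}\le2$. □

**Lemma 3.2.** *Let $m\ge2$ and $\delta>0$. Let $u_1,\dots,u_q$ and $\nu_1,\dots,\nu_q$ be Euclidean unit vectors in $\mathbb R^m$ such that $u_i\cdot\nu_i\le-\delta$ for all $i$, and $u_j\cdot\nu_i\ge0$ for all $j>i$. Then $q\le C_m\delta^{-m/2}$.*

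*Proof.* Necessarily $\delta\le1$. Put
$$K_i=\{v\mid |v|\le1,\ v\cdot\nu_i<-1+\delta/2\},\qquad A_i=K_i+[1/2,1]\,u_i.$$
We have $p\cdot\nu_i<-1$ for $p\in A_i$, whereas $p\cdot\nu_i\ge-1$ for $p\in A_j$ with $j>i$. Hence the sets $A_i$ are disjoint subsets of the ball of radius $2$.

The cap $K_i$ has volume at least $c_m\delta^{(m+1)/2}$ and diameter at most $2\sqrt\delta$. Thus its orthogonal projection onto $u_i^\perp$ has $(m-1)$-dimensional volume at least $c_m\delta^{m/2}$. Over each point of this projection, $A_i$ contains a segment of length $1/2$. So $A_i$ has volume at least $c_m\delta^{m/2}$, and the assertion follows. □

**Theorem 3.3.** *Let $E$ be a smooth and strictly convex space of dimension $m\ge2$. Then every proximal point sequence in $S_E$ satisfies*
$$\mathcal N(\varepsilon)\le C_m\,\varepsilon^{-2m/(m+2)}\log^2(e/\varepsilon)\qquad(0<\varepsilon\le1).$$
*Consequently, for $s>2m/(m+2)$, the sum $\sum_n\bar\rho(x_n,x_{n+1})^s$ is bounded by a constant depending only on $m$ and $s$.*

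*Proof.* Let $\eta\in\,]0,1]$. For $n<n'$, we call $(n,n')$ a *backward $\eta$-jump* if $D(x_n,x_{n'})\ge\eta$, and a *forward $\eta$-jump* if $D(x_{n'},x_n)\ge\eta$. For indices as in (2.2), we write
$$h_i=Jx_{n_i'}-Jx_{n_i},$$
so that $\|h_i\|\le2$.

We first suppose that all $N$ pairs in (2.2) are backward $\eta$-jumps, and we put $u_i=x_{n_i}$. By (2.3),
$$\langle u_i,h_i\rangle\le-\eta,\qquad\langle u_j,h_i\rangle\ge0\quad(i<j),\qquad\sum_{i<j}\langle u_j,h_i\rangle\le1.\tag{3.1}$$
Apply Lemma 3.1 to the reversed list $u_N,\dots,u_1$ with $\beta=1/N$. Let $I$ be one of the resulting intervals, let $I'=I\setminus\{\max I\}$, and suppose that $I'$ has $q\ge1$ elements. Each vector $v$ of the associated basis either has norm $1/N$ or equals $u_j$ with $j\ge\max I$. In both cases,
$$\sum_{i\in I'}|\langle v,h_i\rangle|\le2.$$
Identify $E$ and $E^*$ with $\mathbb R^m$ through this basis and its dual basis. Then $|u_i|\le2\sqrt m$ for $i\in I$, and $\sum_{i\in I'}|h_i|\le2m$. Hence at least $q/2$ indices in $I'$ satisfy $|h_i|\le4m/q$. For these indices, Lemma 3.2 applies to $u_i/|u_i|$ and $h_i/|h_i|$ with $\delta=q\eta/(8m^{3/2})$. It gives $q\le C_m(q\eta)^{-m/2}$, that is, $q\le C_m\eta^{-m/(m+2)}$.

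Summing over the intervals, we obtain
$$N\le C_m\eta^{-m/(m+2)}(1+\log N).$$
Since $1+\log N\le2\sqrt N$, this implies $N\le C_m\eta^{-2}$, and therefore
$$N\le C_m\eta^{-m/(m+2)}\log(e/\eta).\tag{3.2}$$

We next suppose that all $N$ pairs in (2.2) are forward $\eta$-jumps. Put $\eta'=\eta/(4m)$, and assume that there is no backward $\eta'$-jump with both indices in $[n_1,n_N']$. The vectors $v_i=x_{n_i'}$ satisfy $\langle v_i,h_i\rangle\ge\eta$ and, for $j<i$,
$$|\langle v_j,h_i\rangle|=|D(v_j,x_{n_i})-D(v_j,x_{n_i'})|\le\eta'.$$
Apply Lemma 3.1 to $v_1,\dots,v_N$ with $\beta=\eta'/2$. If an interval contained an index $i$ other than its first, then $|\langle v,h_i\rangle|\le\eta'$ for each of its basis vectors $v$. We would get
$$\eta\le\langle v_i,h_i\rangle\le2m\eta'=\eta/2,$$
which is impossible. Thus every interval is a singleton, and $N\le2+m\log_2(8m/\eta)$.

It follows that any longer run of forward $\eta$-jumps spans a backward $\eta'$-jump. Cutting an arbitrary family (2.2) of forward $\eta$-jumps into such runs and using (3.2), we find that it has at most
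$$C_m\eta^{-m/(m+2)}\log^2(e/\eta)$$
members. By (2.1), each pair counted in $\mathcal N(\varepsilon)$ is a backward or a forward $(\varepsilon^2/4)$-jump. This proves the bound on $\mathcal N(\varepsilon)$. The last assertion follows by grouping the steps according to their dyadic size. □

In dimension two, we can reach the exponent $1$.

**Proposition 3.4.** *If $E$ is two-dimensional, smooth and strictly convex, then every proximal point sequence satisfies $\sum_n\|x_{n+1}-x_n\|<\infty$ and $\sum_n\bar\rho(x_n,x_{n+1})<\infty$.*

*Proof.* The set $X$ is an arc without antipodal points, and $\langle\cdot,Jx_n\rangle$ decreases strictly along $X$ on each side of $x_n$. The point $x_{n+1}$ maximises this function on the subarc $\{f\le f(x_{n+1})\}$, which contains all the later terms. Hence either $x_{n+1}=x_n$, or $x_{n+1}$ is the end of this subarc facing $x_n$.

So $\{x_n\}$ moves monotonically along $X$, and $\{Jx_n\}$ moves monotonically along $JX$. Both arcs have finite length. By (2.1),
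$$\bar\rho(x,y)^2\le4\langle x-y,Jx-Jy\rangle\le4\|x-y\|\,\|Jx-Jy\|,$$
and the Cauchy–Schwarz inequality completes the proof. □

## 4. Polygonal paths with separating hyperplanes

In this section, we construct a bounded polygonal path such that, at each of its points, a hyperplane separates the past from the future. The total distance travelled across these hyperplanes will be infinite.

Fix $k\ge1$. A *flag* is a triple $g=(a,b,c)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. Its *point* is $z_g=(a,c)\in\mathbb R^{k+1}$, and its *normal* is $\xi_g=(-b,1)$. For flags $g=(a,b,c)$ and $g'=(a',b',c')$, we define
$$B(g,g')=\xi_g\cdot(z_{g'}-z_g)=c'-c-b\cdot(a'-a).$$
For $\lambda>0$ and a flag $h=(a_h,b_h,c_h)$, we put
$$g\star_\lambda h=(a+\lambda a_h,\ b+\lambda b_h,\ c+\lambda\,b\cdot a_h+\lambda^2c_h).$$
This is the Heisenberg product of $g$ with a dilate of $h$. Expanding both sides, we find
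$$B(g\star_\lambda h,\,g'\star_\lambda h')=B(g,g')+\lambda(b'-b)\cdot a_{h'}-\lambda\,b_h\cdot(a'-a)+\lambda^2B(h,h').\tag{4.1}$$

Let $\mathcal B_R$ be the set of flags with $|a|,|b|,|c|\le R$. For $N\ge2$ and $\lambda\in\,]0,1/4]$, we say that flags $g_i=(a_i,b_i,c_i)\in\mathcal B_1$, $1\le i\le N$, form an *$(N,\lambda)$-seed* if
$$\operatorname{sgn}(j-i)\,B(g_i,g_j)\ge2\lambda\bigl(|a_j-a_i|+|b_j-b_i|\bigr)+13\lambda^2\qquad(i\ne j).\tag{4.2}$$
Adding zero coordinates turns a seed for $k$ into a seed for any larger $k$.

**Lemma 4.1.** *For $k=1$, there is an $(N,\lambda)$-seed with $N\lambda^2>1$.*

*Proof.* Let $g=(a,b,c)\colon[0,K]\to\,]-1,1[^3$ be a $C^\infty$ curve. The quotient
$$Q(t,t')=\frac{B(g(t),g(t'))}{t'-t}$$
extends continuously to $[0,K]^2$, with $Q(t,t)=\dot c(t)-b(t)\dot a(t)$. We call $g$ *ascending* if $Q>0$ on this square, and we call $\int_0^KQ(t,t)\,dt$ its *height*.

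An ascending curve can be reparametrised so that $Q(t,t)=1$. Its height is then $K$, and there are $t_0,Q_0>0$ such that
$$Q\ge Q_0\ \text{ everywhere},\qquad Q(t,t')\ge\tfrac12\ \text{ if }|t'-t|\le t_0.\tag{4.3}$$

Given such a curve, put
$$h(u)=\left(\tfrac12\cos u,\tfrac12\sin u,0\right),\qquad\tilde g(t)=g(t)\star_\lambda h(t/\lambda^2).$$
Note that $B(h(u),h(u'))=-\frac14\sin u\,(\cos u'-\cos u)$. By (4.1), the quotient of $\tilde g$ satisfies
$$\tilde Q(t,t')=Q(t,t')+O(\lambda)+\frac{\lambda^2B\bigl(h(t/\lambda^2),h(t'/\lambda^2)\bigr)}{t'-t}$$
uniformly as $\lambda\to0$. The last term is bounded in absolute value by both $1/4$ and $\lambda^2/(2|t'-t|)$, and on the diagonal it equals $\frac14\sin^2(t/\lambda^2)$. By (4.3), for small $\lambda$ the curve $\tilde g$ is ascending and stays in the open cube. Its height tends to $9K/8$ as $\lambda\to0$.

The segment $t\mapsto(0,0,t)$, $0\le t\le1/2$, is ascending. Repeating the above operation finitely many times, we obtain an ascending curve $g$ with $Q(t,t)=1$ and height $K>52$. Put
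$$g_i=g(iK/N),\qquad\lambda^2=\frac K{52N}.$$
Let $\beta_{ij}$ be the left-hand side of (4.2). For large $N$, (4.3) gives $\beta_{ij}\ge K/(2N)=26\lambda^2$. Since $g$ is Lipschitz and $Q\ge Q_0$, we also have $|a_j-a_i|+|b_j-b_i|\le C\beta_{ij}$ with $C$ independent of $N$. So, for large $N$, each of the two terms on the right of (4.2) is at most $\beta_{ij}/2$. Finally, $N\lambda^2=K/52>1$. □

**Lemma 4.2.** *There is an absolute constant $C$ such that, for all positive integers $L$ and $k\ge CL^3$, there is a $(2^L,1/(100L))$-seed.*

*Proof.* Identify the indices, in increasing order, with the binary words $i=i_1\cdots i_L$ in lexicographic order. Take orthonormal vectors $e_\omega$ indexed by the nonempty binary words of length at most $L$, and define unit vectors
$$u_j=\frac1{\sqrt L}\sum_{l=1}^Le_{j_1\cdots j_l},\qquad v_i=\frac1{\sqrt L}\sum_{l=1}^L(1-2i_l)\,e_{i_1\cdots i_{l-1}(1-i_l)}.$$
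Only the first position at which $i$ and $j$ differ contributes to their inner product. Hence $v_i\cdot u_j=\operatorname{sgn}(j-i)/L$, also when $i=j$.

Let $P$ be a map given by Theorem 2.4 for these $2^{L+1}$ vectors and $\delta=1/(4L)$. The flags $g_i=(Pu_i/2,-Pv_i/2,0)$ lie in $\mathcal B_1$, and for $i\neq j$,
$$\operatorname{sgn}(j-i)B(g_i,g_j)=\tfrac14\operatorname{sgn}(j-i)\,(Pv_i\cdot Pu_j-Pv_i\cdot Pu_i)\ge\frac1{8L}.$$
For $\lambda=1/(100L)$, the right-hand side of (4.2) is at most $8\lambda+13\lambda^2<1/(8L)$. □

We now iterate a seed.

**Lemma 4.3.** *Suppose that there is an $(N,\lambda)$-seed. Then there are points $z_0,z_1,\dots$ in $\mathbb R^{k+1}$ converging to a point $z_\infty$, and vectors $\xi_1,\xi_2,\dots$ of the form $(-b,1)$ with $|b|\le2$, such that:*

(i) *for every $i\ge1$, the number $d_i=\xi_i\cdot(z_i-z_{i-1})$ is positive, and*
$$\xi_i\cdot z_j<\xi_i\cdot z_{i-1}\quad(0\le j<i-1),\qquad\xi_i\cdot z_l>\xi_i\cdot z_i\quad(i<l\le\infty);$$

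(ii) *there are disjoint sets of indices $I_1,I_2,\dots$ such that $I_q$ has $N^{q^2}$ elements and $d_i=\lambda^{2(q^2+q)}$ for $i\in I_q$.*

*Proof.* Put $T_ih=g_i\star_\lambda h$. Since $\lambda\le1/4$, each $T_i$ maps $\mathcal B_2$ into itself. For $h,h'\in\mathcal B_2$ we have $|B(h,h')|\le12$. Hence (4.1) and (4.2) give
$$B(T_ih,T_ih')=\lambda^2B(h,h'),\qquad\operatorname{sgn}(j-i)B(T_ih,T_jh')\ge\lambda^2\quad(i\ne j).$$
For a word $\omega=\omega_1\cdots\omega_l$ in the letters $1,\dots,N$, write $T_\omega=T_{\omega_1}\circ\dots\circ T_{\omega_l}$. If two words $\omega,\omega'$ differ at some position, and $\omega$ has the smaller letter at the first such position, then
$$B(T_\omega h,T_{\omega'}h')>0>B(T_{\omega'}h',T_\omega h)\qquad(h,h'\in\mathcal B_2).\tag{4.4}$$

A word of *generation* $q\ge1$ consists of $q-1$ letters $N$, followed by the letter $1$, followed by $q^2$ arbitrary letters. List the words of all generations in lexicographic order, and replace each word $\omega$ by the two flags $T_\omega(0,0,0)$ and $T_\omega(0,0,1)$, in this order. We call them *twins*. Twins of generation $q$ have the same normal, and their points differ by $(0,\lambda^{2(q^2+q)})$.

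We obtain a sequence $p_0,p_1,\dots$ of flags. The linear part of the affine map $T_N$ has only the eigenvalues $\lambda$ and $\lambda^2$, so this sequence converges to the fixed point $p_\infty\in\mathcal B_2$ of $T_N$. By (4.4) and the description of twins,
$$\operatorname{sgn}B(p_i,p_j)=\operatorname{sgn}(j-i)\qquad(0\le i<\infty,\ 0\le j\le\infty).\tag{4.5}$$

Join the points of consecutive flags by segments. We shall divide each segment into finitely many edges and give each edge a normal. A segment joining twins is left undivided and receives their common normal. Then (4.5) gives (i) for this edge, because every earlier or later vertex lies on a segment joining the points of earlier or later flags. These edges form the sets $I_q$.

Consider any other segment $[u,v]$, joining the points of $p_i$ and $p_{i+1}$. Put
$$\ell_0(z)=\xi_{p_i}\cdot(z-u),\qquad\ell_1(z)=\xi_{p_{i+1}}\cdot(z-v).$$
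By (4.5), both functions increase strictly from $u$ to $v$, and $\ell_0\ge0\ge\ell_1$ on $[u,v]$. By (4.5) and compactness, there is $\delta>0$ such that both are at most $-\delta$ at the points of the $p_j$ with $j<i$, and at least $\delta$ at the points of the $p_j$ with $i+1<j\le\infty$.

Divide $[u,v]$ into edges so short that $\ell_0$ and $\ell_1$ increase by less than $\delta$ along each of them. For each edge, choose a convex combination $\ell$ of $\ell_0$ and $\ell_1$ which vanishes at its initial vertex, and take the gradient of $\ell$ as its normal. At the terminal vertex, $\ell$ has a value in $]0,\delta[$. It is negative at all vertices before the edge, and it exceeds that value at all vertices after the edge and at $z_\infty$. This proves (i). □

## 5. Proximal point sequences of infinite length

In this section, we place the path of Lemma 4.3 on a Banach sphere and make the algorithm follow it exactly. Throughout, $m=k+2$.

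Take positive weights $w_i$ with finite sum $T$, and put $t_0=0$ and $t_i=w_1+\dots+w_i$. Let $z\colon[0,T]\to\mathbb R^{m-1}$ be the continuous path which is affine on each $[t_{i-1},t_i]$ and satisfies $z(t_i)=z_i$ and $z(T)=z_\infty$. Let $\Gamma$ be its image. Put $\xi(t)=\xi_i$ for $t\in[t_{i-1},t_i[$, and define
$$y(t)=\int_0^t\xi(\tau)\,d\tau,\qquad\Delta(t',t)=\int_t^{t'}\xi(\tau)\cdot\bigl(z(t')-z(\tau)\bigr)\,d\tau.$$
By Lemma 4.3(i), the last integrand has the sign of $t'-\tau$ whenever $\tau$ is interior to one of the intervals. Hence $z$ is injective, and the continuous function $\Delta$ is positive off the diagonal. Moreover,
$$\Delta(t',t)=\frac{d_i}{2w_i}(t'-t)^2\qquad(t,t'\in[t_{i-1},t_i]).\tag{5.1}$$
For a $C^1$ function $\psi$, we write
$$D_\psi(z',z)=\psi(z')-\psi(z)-\nabla\psi(z)\cdot(z'-z).$$

**Lemma 5.1.** *There is a strictly convex $C^1$ function $\varphi$ on $\mathbb R^{m-1}$ such that*
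$$\nabla\varphi(z(t))=y(t),\qquad D_\varphi(z(t'),z(t))=\Delta(t',t)\qquad(t,t'\in[0,T]).$$

*Proof.* Define $\Phi$ on $\Gamma$ by $\Phi(z(t))=\Delta(t,0)$. Then
$$\Phi(z(t'))-\Phi(z(t))-y(t)\cdot(z(t')-z(t))=\Delta(t',t).$$
To obtain strict convexity, we subtract a small strictly convex function before applying Theorem 2.3.

For $j\ge1$, put $\psi_j(z)=\max\{|z-z_\infty|-1/j,0\}^2$. This is a convex function with a $2$-Lipschitz gradient. We claim that, for some $M_j>0$,
$$D_{\psi_j}(z(t'),z(t))\le M_j\,\Delta(t',t)\qquad(t,t'\in[0,T]).$$
By compactness, it suffices to check this near each point of the diagonal. Near $(T,T)$, the left-hand side vanishes. Near any other point of the diagonal, at most two adjacent edges are involved, and the left-hand side is $O((t'-t)^2)$. By Lemma 4.3(i), the normal of each of these edges has a positive inner product with the direction of each of them. So $\Delta(t',t)$ is at least a positive multiple of $(t'-t)^2$ there, and the claim follows.

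Choose $\eta_j>0$ with $\sum_j\eta_j(1+M_j)\le1/2$, and put $\psi=\sum_j\eta_j\psi_j$. This function is of class $C^1$. It is a strictly convex increasing function of $|z-z_\infty|$, so it is strictly convex. Also $D_\psi(z(t'),z(t))\le\Delta(t',t)/2$.

Consequently, $\Phi-\psi$ and the continuous map $z(t)\mapsto y(t)-\nabla\psi(z(t))$ satisfy the inequality of Theorem 2.3, strictly for distinct points. Adding $\psi$ to the resulting extension, we obtain $\varphi$. □

We write the points of $\mathbb R^m$ as $(z,h)\in\mathbb R^{m-1}\times\mathbb R$, and we put $z^*=(0,\dots,0,1/2)\in\mathbb R^{m-1}$.

**Lemma 5.2.** *There are a smooth and strictly convex norm on $E=\mathbb R^m$, as close to the Euclidean norm as desired, a set $X\subset S_E$, and numbers $\alpha,\kappa>0$ with the following properties.*

(i) *$X$ is admissible, closed and spherically convex, and $JX$ is spherically convex.*

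(ii) *The upper half of $S_E$ is the graph of a concave $C^1$ function $H$ on $\{|z|<1\}$, and it contains $X$.*

(iii) *If $(z,h)\in X$ and $|b|\le2$, then $(-b,1)\cdot z>0$.*

(iv) *The points of the graph over $z^*+\kappa\Gamma$ belong to $X$. Near $z^*+\kappa\Gamma$, the function $H(z)+\alpha\varphi((z-z^*)/\kappa)$ is affine.*

*Proof.* Let $H_0(z)=\sqrt{1-|z|^2}$, and let $A$ be its tangent affine function at $z^*$. Let $K$ be a closed circular convex cone with axis through $(z^*,H_0(z^*))$. We take it so narrow that any two of its nonzero vectors have a positive inner product, and that each of its nonzero vectors $(z,h)$ satisfies $h>0$ and the inequality in (iii).

Let $\eta>0$ be small. Choose $\kappa>0$ so that $A-H_0\le\eta/4$ on $z^*+\kappa\Gamma$. Then choose $\alpha>0$ so that $\alpha|\varphi((z-z^*)/\kappa)|\le\eta/4$ for $|z|\le1$. Put
$$H_1(z)=A(z)-2\eta-\alpha\varphi\Bigl(\frac{z-z^*}\kappa\Bigr),\qquad H=\frac{H_0+H_1-\chi(H_0-H_1)}2,$$
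where $\chi(t)=|t|$ for $|t|\ge\eta$ and $\chi(t)=(t^2+\eta^2)/(2\eta)$ otherwise.

The function $(u,v)\mapsto(u+v-\chi(u-v))/2$ is concave and of class $C^1$, and it increases strictly when both of its arguments do. Since $H_0$ and $H_1$ are strictly concave, so is $H$. From the choice of the constants, we have:

- $H=H_1$ near $z^*+\kappa\Gamma$;
- $H=H_0$ outside the set $W=\{z\mid A(z)-H_0(z)\le4\eta\}$;
- $H_0-3\eta\le H\le H_0$.

As $\eta\to0$, the set $W$ shrinks to $z^*$. Thus, for small $\eta$, the graphs of $H$ and $H_0$ over $W$ lie in $K$, and
$$\{(z,h)\mid|z|\le1,\ -H(-z)\le h\le H(z)\}$$
is the unit ball of a smooth and strictly convex norm. This norm tends to the Euclidean norm as $\eta\to0$. We put $X=S_E\cap K$. Then (ii), (iii) and (iv) hold, and $X$ is closed and spherically convex.

Identify $E^*$ with $\mathbb R^m$ by the inner product. Outside $K\cup(-K)$, the sphere $S_E$ is the Euclidean sphere and $J$ is the identity. Since $J\colon S_E\to S_{E^*}$ is a bijection, it maps $X\cup(-X)$ onto $S_{E^*}\cap(K\cup(-K))$. As $J$ is odd and $x\cdot Jx>0$, we get $JX=S_{E^*}\cap K$. Hence $JX$ is spherically convex and $X$ is admissible. □

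Using these lemmas, we obtain our main theorem.

**Theorem 5.3.** *There is an absolute constant $C$ such that the following holds for every $m\ge3$. There are a number $s_m>1$ with*
$$s_m\ge2-\frac{C\log m}{m^{1/3}},$$
*a norm on $E=\mathbb R^m$ as close to the Euclidean norm as desired, a set $X\subset S_E$ and a point $x_1\in X$ such that $E$, $X$ and $J$ satisfy the assumptions of Theorem 1.2, and:*

(i) *For every positive sequence $\{r_n\}$ with $\sum_nr_n=\infty$, there is a Lipschitz spherically convex function $f$ on $X$, having a minimiser, for which the sequence $x_{n+1}=R_{r_nf}x_n$ satisfies*
$$\sum_n\rho(x_{n+1},Jx_n)=\sum_n\|x_{n+1}-x_n\|=\infty,\qquad\liminf_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)}\ge s_m.$$

(ii) *For some such $f$ and some $\{r_n\}$ tending to infinity, we have in addition*
$$\sum_n\rho(x_{n+1},Jx_n)^s=\infty\qquad\text{for all }s\in\,]0,s_m[.$$

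*These conclusions remain true with $\rho(x_n,Jx_{n+1})$ in place of $\rho(x_{n+1},Jx_n)$, and with the minimum in place of the maximum in the definition of $\bar\rho$.*

*Proof.* We first choose the space. For an $(N,\lambda)$-seed with $k=m-2$, put
$$s_m=\frac{2\log N}{\log(N/\lambda^2)}.$$
Then $s_m>1$ exactly when $N\lambda^2>1$, and $2-s_m\le4\log(1/\lambda)/\log N$. For large $m$, we use Lemma 4.2 with $L$ of order $m^{1/3}$. For the remaining $m\ge3$, we use Lemma 4.1 and enlarge $C$. In both cases, $s_m$ has the stated properties.

Take the path of Lemma 4.3, with the weights
$$w_i=q^{-2}N^{-q^2}\quad(i\in I_q),\qquad w_i=2^{-i}\quad\text{for all other }i.$$
Their sum is finite. Let $\varphi$, $E$ and $X$ be given by Lemmas 5.1 and 5.2. By Lemmas 2.1 and 5.2(i), the assumptions of Theorem 1.2 on $E$, $X$ and $J$ hold. Put
$$\hat z(t)=z^*+\kappa z(t),\qquad x(t)=\bigl(\hat z(t),H(\hat z(t))\bigr)\in X,\qquad x_1=x(0).$$
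Since $Jx(t)$ is an outer normal at $x(t)$, there is a continuous positive function $\gamma$ on $[0,T]$ such that
$$Jx(t)=\gamma(t)\bigl(-\nabla H(\hat z(t)),1\bigr).$$
By Lemmas 5.1 and 5.2(iv),
$$\nabla H(\hat z(t))-\nabla H(\hat z(t'))=\frac\alpha\kappa\bigl(y(t')-y(t)\bigr),\qquad D(x(t'),x(t))=\alpha\gamma(t)\Delta(t',t).\tag{5.2}$$

We next define the objective function. As in the classical interpolation of nested convex sets (see [6]), we use rapidly decreasing slopes. Let $M$ be an upper bound for all the numbers $|\xi_i\cdot(z_j-z_l)|$. By Lemma 4.3(i) and the convergence of $\{z_l\}$,
$$\beta_i=\inf_{l>i}\xi_i\cdot(z_l-z_i)>0.$$
Let $\{\mu_i\}$ be any positive sequence such that
$$2M\mu_{i+1}\le\mu_i\min\{\beta_i,d_i\}\qquad(i\ge1).\tag{5.3}$$
In particular, $\mu_{i+1}\le\mu_i/2$. Define
$$F_i=\sum_{j>i}\mu_jd_j,\qquad L_i(\zeta)=F_i-\mu_i\,\xi_i\cdot(\zeta-z_i),\qquad F=\sup_{i\ge1}L_i.$$
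The function $F$ is convex and Lipschitz. It is nonnegative because $L_i\to0$ pointwise.

We have $L_j(z_j)=F_j$ and $L_j(z_{j-1})=F_{j-1}$. For $j<l\le\infty$, (5.3) gives
$$L_j(z_l)\le2M\mu_{j+1}-\mu_j\beta_j\le0.$$
For $l<j-1$, it gives
$$L_j(z_l)\le F_{j-1}+M\mu_j\le F_{j-1}+\mu_{j-1}d_{j-1}=F_{j-2}\le F_l.$$
Hence $F(z_l)=F_l$ for all finite $l$, and $F(z_\infty)=0$. Since $F$ is convex, $F\ge L_i$, and equality holds at $z_{i-1}$ and $z_i$, we conclude that
$$F=L_i\quad\text{on }[z_{i-1},z_i].\tag{5.4}$$

For $(z,h)\in X$, put
$$f(z,h)=F\Bigl(\frac{z-z^*}\kappa\Bigr).$$
This function is Lipschitz, and $x(T)$ is a minimiser. It is a supremum of functions of the form $\text{const}-\ell$, where $\ell$ is linear and, by Lemma 5.2(iii), positive on $X$. A convex combination of two points of $X$ has norm at most $1$, so normalising it does not decrease $\ell$. Therefore $f$ is spherically convex.

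We now compute the resolvent. We claim that, for $t_{i-1}\le t<t'\le t_i$ and $r>0$,
$$R_{rf}x(t)=x(t')\qquad\text{if}\qquad t'=t+\frac{r\mu_i}{\alpha\gamma(t)}.\tag{5.5}$$
Indeed, at $x=(z,H(z))$, the function $rf(x)-\langle x,Jx(t)\rangle$ equals
$$rF\Bigl(\frac{z-z^*}\kappa\Bigr)+\gamma(t)\bigl(\nabla H(\hat z(t))\cdot z-H(z)\bigr),$$
which is convex on $\{|z|<1\}$. By (5.2) and (5.4), one of its subgradients at $\hat z(t')$ is
$$\frac1\kappa\bigl(-r\mu_i+\alpha\gamma(t)(t'-t)\bigr)\xi_i=0.$$
Since $x(t')\in X$, the claim follows. Note that the relation between $t$ and $t'$ involves no slope other than $\mu_i$.

Let $\{r_n\}$ be as in (i). We choose the slopes inductively, together with indices $1=n_0<n_1<\cdots$ and increasing parameters $\tau_n$ such that $\tau_{n_i}=t_i$. Extend $\gamma$ by the constant $\gamma(T)$ beyond $T$, and put $\tau_1=0$. At stage $i$, let $\bar\mu$ be the upper bound imposed on $\mu_i$ by (5.3), with $\bar\mu=1$ if $i=1$. Since $\sum_nr_n=\infty$, there is $n_i>n_{i-1}$ such that
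$$\bar\mu\sum_{n=n_{i-1}}^{n_i-1}r_n\ge\alpha w_i\max\gamma.$$
For $\mu\in[0,\bar\mu]$, run the recursion
$$\tau_{n+1}=\tau_n+\frac{r_n\mu}{\alpha\gamma(\tau_n)}\qquad(n_{i-1}\le n<n_i)$$
from $\tau_{n_{i-1}}=t_{i-1}$. The final value depends continuously on $\mu$. It equals $t_{i-1}$ for $\mu=0$, and it is at least $t_i$ for $\mu=\bar\mu$. So it equals $t_i$ for some $\mu_i\in\,]0,\bar\mu]$. With these slopes, (5.5) shows that the proximal point sequence of $f$ is $x_n=x(\tau_n)$.

It remains to estimate this sequence. By (2.1), (5.1) and (5.2), there is a constant $c>0$ such that
$$\rho(x(t'),Jx(t))\ge c\sqrt{d_i/w_i}\;|t'-t|\qquad(t,t'\in[t_{i-1},t_i]),\tag{5.6}$$
whichever of $t$ and $t'$ is larger. For $i\in I_q$, both angles between $x_{n_{i-1}}$ and $x_{n_i}$ are therefore at least
$$\varepsilon_q=c\sqrt{w_id_i}=c\,q^{-1}N^{-q^2/2}\lambda^{q^2+q}.$$
These numbers decrease to zero, and
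$$\log\frac1{\varepsilon_q}=\frac{q^2}2\log\frac N{\lambda^2}+O(q)=\frac{q^2\log N}{s_m}+O(q).\tag{5.7}$$
If $\varepsilon_{q+1}<\varepsilon\le\varepsilon_q$, then $\mathcal N(\varepsilon)\ge N^{q^2}$. Together with (5.7), this proves the lower bound on $\mathcal N(\varepsilon)$.

Summing (5.6) over the steps within each edge, and using (5.7) and $s_m>1$, we obtain
$$\sum_n\rho(x_{n+1},Jx_n)\ge\sum_qN^{q^2}\varepsilon_q=\infty.$$
Similarly, $\sum_n\|x_{n+1}-x_n\|$ is at least a positive multiple of
$$\sum_id_i\ge\sum_qN^{q^2}\lambda^{2(q^2+q)},$$
which is infinite because $N\lambda^2>1$. This proves (i).

For (ii), choose slopes satisfying (5.3) and $\mu_i\le w_i/i$, and put
$$r_i=\frac{\alpha\gamma(t_{i-1})w_i}{\mu_i}.$$
Then $r_i\to\infty$, and (5.5) gives $x_{i+1}=x(t_i)$. The preceding estimates apply with $n_i=i+1$. In addition, (5.7) shows that, for $0<s<s_m$,
$$\sum_n\rho(x_{n+1},Jx_n)^s\ge\sum_qN^{q^2}\varepsilon_q^s=\infty.$$
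The final assertion holds because (5.6) bounds both angles. □

Combining Theorems 3.3 and 5.3, we obtain the bounds stated in the introduction.

**Corollary 5.4.** *We have $\sigma_2=1$. For every $m\ge3$, we have $\sigma_m>1$ and*
$$2-\frac{C\log m}{m^{1/3}}\le\sigma_m\le2-\frac4{m+2}.$$
*The same statements hold for the infimum of all $s\ge1$ such that $\sum_n\rho(x_{n+1},Jx_n)^s<\infty$ for every sequence in Theorem 1.2 with $\dim E=m$.*

## 6. Conclusion

Under the assumptions of Theorem 1.2, convergence of the proximal point algorithm can be improved to finite length in dimension two, but not in any higher dimension. The failure is polynomial in the size of the jumps, and no choice of step sizes with divergent sum prevents it. Thus the rectifiability of self-contracted sequences, which holds for the distance of every finite-dimensional normed space, has no counterpart for the angle on Banach spheres.

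What survives is a bound on the number of jumps that depends only on the dimension. Its optimal exponent $\sigma_m$ is smaller than $2$ for each $m$, and $2-\sigma_m$ lies between two negative powers of $m$ for large $m$. We have not determined $\sigma_3$, nor the exact order of $2-\sigma_m$.
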